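# The Price of Hidden Ties: Minimax Experimentation with Limited Reach on Dyadic Treatment Dependent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment changes the network through which units interfere, some ties that would carry spillovers under a full launch never appear in the experiment. We determine what this costs when estimating the global average treatment effect. Outcomes are bounded but otherwise arbitrary functions of a unit's own treatment, its realized neighbourhood and the treatments in it. Each tie is an unknown function of the treatments at its two endpoints. Ties and outcomes have no drift or carry-over, and can be measured at baseline. Suppose the graph of potential ties on $n$ units has degree at most $\Delta$, and each treated unit has at most $h$ hidden ties, which appear only when the neighbour is also treated. Over all adaptive experiments that ever treat at most a fraction $q\in(0,1)$ of the units, the minimax mean squared error is

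$$\min\{1,\ \Delta\,(4/q-3)^h/n\},$$

up to constants depending only on $q$. An irreversible rollout with three network surveys attains this rate without prior knowledge of any edge. When ties also respond to third parties in a local and monotone way, the same rate holds up to a factor $h+1$.

## 1 INTRODUCTION

An experiment usually treats part of a population in order to predict what would happen if everyone were treated. Interference makes this prediction harder, because a unit's outcome depends on the treatments of its neighbours. The standard remedy is to measure the network and then design the experiment so that some neighbourhoods are fully treated.

This remedy assumes that the measured network is the one that would operate after a full launch. Many interventions violate that assumption. Access to savings accounts changes who lends to whom [Comola and Prina, 2021], and a recommendation feature changes who meets whom. If a tie forms only when both households have an account, a survey of a treated household cannot show which untreated households would have become its partners. The experimenter does not know whom to treat to complete its neighbourhood, or whether that neighbourhood is already complete.

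Shankar, Sinha and Fiterau [2025] formalize this setting and show that the Horvitz–Thompson estimator is biased in it. For additive outcomes, they restore unbiasedness using side information. One estimator needs a superset of each unit's possible neighbours. The other needs a set of conserved edges and anonymous effects. This leaves the underlying question open: *how accurately can the global effect be learned from the networks that an experiment actually reveals?*

**Contribution.** We answer this question for bounded, time-stable outcomes and dyadic tie formation, when at most a fixed fraction $q$ of the units is ever treated.

- The minimax risk is of order $\min\{1,\Delta(4/q-3)^h/n\}$ (Theorem 4.2). The total degree $\Delta$ enters linearly. Up to constants, each hidden tie per unit multiplies the worst-case sample size by $4/q-3$. This factor is $5$ when half the population can be treated and $37$ when a tenth can.
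- The optimal design surveys the network one rollout phase *after* measuring outcomes. Ties that appear in this last phase cancel, in expectation, the error due to ties that never appear (Section 5).
- The lower bound allows biased estimators, any number of adaptive rounds, withdrawal of treatment, and full observation in each round (Section 6). A baseline followed by only one assignment cannot be uniformly consistent once $h\ge2$ (Proposition 4.1).
- The base $4/q-3$ remains exact for local, monotone formation that involves third parties. There our bounds differ by a factor $h+1$ (Theorem 5.3).

## 2 RELATED WORK

**Treatment Dependent Networks** The closest works are Shankar et al. [2025] and Wang, Bakhitov and Coey [2024]. Both let an edge depend on the treatment of its source. Wang et al. assume a linear exposure model and a known subgraph of anchor edges, and they list dependence on peers' treatments as a future direction. Comola and Prina [2021] and Gao [2024] estimate linear models from networks measured before and after treatment. These works analyse particular estimators. We optimize over all designs and estimators, with no functional form for outcomes.

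**Minimax Network Experiments** Kandiros, Harshaw and Sävje [2026] and Karwa and Airoldi [2026] develop minimax theory for one assignment on a fixed network. Karwa and Airoldi handle treatment budgets by treating the neighbourhoods of sampled units, a device we use for visible ties. They also show that not knowing cluster memberships at the design stage can cost a factor exponential in the cluster size. A baseline survey would remove that ignorance. The cost we identify persists even when the current network is observed at every step.

**Staggered Rollouts** Cortez, Eichhorn and Yu [2022] extrapolate mean outcomes along a rollout without using the network. For interactions of order $\beta$, their variance bound is $O(\Delta^2\beta^{2\beta+2}q^{-2\beta}/n)$. Their method applies to our model with $\beta=\Delta+1$, where this bound is superexponential in the total degree.

**Estimating the Unseen** Alternating weights that correct for unobserved objects go back to Goodman [1949] and Good and Toulmin [1956]. Frank [1978] used such corrections for sampled graphs. Generating-function lower bounds appear in population recovery [Polyanskiy, Suresh and Wu, 2017]. We borrow both ideas. In our problem the missing objects also change the response, and the sampling scheme must itself be optimized.

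Table 1: Comparison with the closest work.

| | Network | Prior knowledge of edges | Outcomes | Lower bound over all designs |
|---|---|---|---|---|
| Kandiros et al. [2026] | fixed | whole graph | arbitrary | ✓ |
| Cortez et al. [2022] | not used | none | order $\beta$ | × |
| Wang et al. [2024] | treatment dependent | anchor edges | linear | × |
| Shankar et al. [2025] | treatment dependent | superset or conserved set | additive, or order $\beta$ with a superset | × |
| Theorem 4.2 | treatment dependent, dyadic | none | arbitrary, bounded | ✓ |

## 3 NOTATION

The population is $[n]=\{1,\dots,n\}$. We identify an assignment with its treated set $T\subseteq[n]$ and write $z_j=\mathbb I[j\in T]$. Under $T$, unit $i$ has outcome $Y_i(T)$ and neighbourhood $\mathcal N_i(T)=\{j\ne i:A_{ij}(T)=1\}$.

The functions $Y_i$ and $A_{ij}$ are fixed and unknown. The same functions apply in every phase of the experiment, so there is no drift or carry-over. The global average treatment effect (GATE) is

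$$\tau=\mu_1-\mu_0,\qquad \mu_1=\frac1n\sum_iY_i([n]),\qquad \mu_0=\frac1n\sum_iY_i(\emptyset).$$

Our interference assumption is that of Shankar et al. [2025] and Wang et al. [2024].

> **Treatment Dependent Interference (A1).** If $\mathcal N_i(T)=\mathcal N_i(T')$, and $T$ and $T'$ agree on $\{i\}\cup\mathcal N_i(T)$, then $Y_i(T)=Y_i(T')$.

> **Boundedness (A2).** $|Y_i(T)|\le1$ for all $i,T$. The graph with an edge $j\to i$ whenever $A_{ij}(T)=1$ for some $T$ has in-degrees and out-degrees at most $\Delta$.

The *hidden ties* of $i$ are those present under a full launch but absent when only $i$ is treated:

$$\mathcal H_i=\mathcal N_i([n])\setminus\mathcal N_i(\{i\}).$$

> **Hidden Degree (A3).** $|\mathcal H_i|\le h$ for all $i$.

> **Dyadic Formation (A4).** $A_{ij}(T)=A_{ij}(z_i,z_j)$ for all $i\ne j$.

Under A4, every pair may follow its own rule. A tie may be created by treatment, be destroyed by it, or exist only when exactly one endpoint is treated. The hidden ties are those with $A_{ij}(1,0)=0$ and $A_{ij}(1,1)=1$.

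Throughout, $1\le\Delta<n$ and $0\le h\le\Delta$ are integers, $q\in(0,1)$, and

$$\Lambda=4/q-3.$$

We write $c$ for positive absolute constants and $C_q$ for constants depending only on $q$. Their values may change between uses.

## 4 CHALLENGE AND FORMULATION

A *procedure with reach $q$* chooses finitely many assignments $T_1,T_2,\dots$, possibly at random and adaptively, subject to

$$\Big|\bigcup_tT_t\Big|\le qn.$$

After each choice it may observe the entire network $A(T_t)$ and all outcomes $Y(T_t)$. It then returns an estimate $\hat\tau$. The baseline $T=\emptyset$ uses no reach, so $\mu_0$ is available. A *rollout* is a procedure whose assignments are nested, so that treatment is never withdrawn.

The minimax risk is

$$\mathfrak R(n,\Delta,h,q)=\inf_{\text{procedures with reach }q}\ \ \sup_{(A,Y)\text{ satisfying A1–A4}}\ \mathbb E(\hat\tau-\tau)^2.$$

The procedure may depend on $n,\Delta,h$ and $q$.

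To see the difficulty, consider a unit that has gained one tie. This may be its only hidden tie, in which case its current outcome may already equal its outcome under a full launch. It may instead have a second hidden tie to an untreated unit. One snapshot cannot separate these cases, even on average over a large population.

**Proposition 4.1.** *Let $h\ge2$. Consider any procedure that observes networks and outcomes only at baseline and under one assignment of size at most $qn$. For $n\ge n_0(q)$, its worst-case mean squared error under A1–A4 is at least $c(1-q)^2$.*

Our main result gives the best possible accuracy when more phases are allowed.

**Theorem 4.2.** *For all $n,\Delta,h,q$ as above, the minimax risk under A1–A4 satisfies*

$$c(1-q)\min\Big\{1,\frac{\Delta\Lambda^h}{n}\Big\}\ \le\ \mathfrak R(n,\Delta,h,q)\ \le\ C_q\min\Big\{1,\frac{\Delta\Lambda^h}{n}\Big\}.$$

*The upper bound is attained by a rollout that uses baseline outcomes, at most one further outcome measurement, and at most three network surveys.*

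Thus, for fixed $q$, uniformly consistent estimation under A1–A4 is possible if and only if $\Delta(4/q-3)^h/n\to0$. The theorem follows from Theorems 5.1 and 6.1. All proofs are in the Appendix.

*Remark 4.3.* Suppose we are given, for each unit, a superset of its possible neighbours of size at most $\Delta$. Treating $\lfloor qn/(\Delta+1)\rfloor$ random units together with their supersets reveals a simple random sample of the values $Y_i([n])$. This gives risk $O(\Delta/(qn))$, which Lemma A.3 shows is optimal for fixed $q$. Until the risk saturates, such supersets are therefore worth a factor of order $\Lambda^h$.

## 5 ESTIMATION

We first construct a weight that can be computed without knowing the missing ties. We then build an optimal design around it, and finally relax dyadic formation.

### 5.1 WEIGHTS FOR UNSEEN TIES

Label each unit independently as *early*, *late* or *never*, with probabilities $p$, $\bar q-p$ and $1-\bar q$. Treat the early units and measure outcomes. Then treat the late units and survey the network.

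The Horvitz–Thompson factor for a hidden neighbour $j$ is $\mathbb I[j\text{ early}]/p$. It cannot be applied to a never-treated $j$, because we do not know that $j$ is a neighbour. We therefore set the factor to $1$ for never-treated units, so that leaving them out of a product has no effect. To keep the mean at zero among units that are not early, late units must then receive $-(1-\bar q)/(\bar q-p)$. The second moment of this factor is

$$\frac1p+\frac{(1-\bar q)^2}{\bar q-p}+1-\bar q.$$

It is minimized at $p=\bar q/(2-\bar q)$, where it equals $4/\bar q-3$.

We reserve a small part of the reach for visible ties and fix

$$\alpha=\frac{q}{8(h+1)},\quad \bar q=q-4\alpha,\quad \rho=\frac2{\bar q}-1,\quad p=\frac1\rho,\quad \lambda=\frac4{\bar q}-3=\rho(2-p).$$

The weight becomes

$$w_j=\begin{cases}\rho&j\text{ early},\\-\rho&j\text{ late},\\1&j\text{ never}.\end{cases}$$

The identities $\rho p=1$ and $\rho(\bar q-p)=1-\bar q$ give

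$$\mathbb E[w_j\mid\text{not early}]=0,\quad \mathbb E[w_j^2\mid\text{not early}]=\rho,\quad \mathbb E[w_j\mid\text{early or late}]=1,\quad \mathbb E w_j^2=\lambda.\tag{1}$$

### 5.2 DYADIC NETWORKS

Applying these weights to every tie would cost $\lambda^\Delta$. We instead treat the visible neighbours of selected units directly. Each selection can use $\Delta$ treatments, so we favour units that have already gained many ties, since they carry the largest weights. This adaptive choice removes a factor of $h$ from the risk.

Put each unit independently in a *pilot* set $P$ with probability $\alpha$. Label all other units as in Section 5.1, and let $E$ and $L$ be the early and late sets. Let $a=1-p+\sqrt p$.

1. Measure baseline outcomes. Treat $P$ and survey the neighbourhoods of the pilot units.
2. Treat $E$ as well and survey the pilot units again. Let $s_i=|\mathcal N_i(P\cup E)\setminus\mathcal N_i(P)|$. Select each $i\in P$ independently with probability
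$$\pi_i=\min\Big\{1,\frac{\rho^{s_i/2}}{\Delta a^h}\Big\},$$
and call the selected set $J$.
3. Extend treatment to $S=P\cup E\cup\bigcup_{i\in J}\mathcal N_i(P)$. Measure the outcomes of the units in $J$.
4. Extend treatment to $T=S\cup L$. Survey the units in $J$.

The *delayed survey* estimator is

$$\hat\tau_{\rm DS}=\frac1n\sum_{i\in J}\frac{Y_i(S)}{\alpha\pi_i}\prod_{j\in\mathcal N_i(T)\setminus\mathcal N_i(P)}w_j\ -\ \mu_0.\tag{2}$$

Here $w_j$ is determined by the label of $j$, even if $j$ happened to be treated in step 3.

**Theorem 5.1.** *Under A1–A4, $\hat\tau_{\rm DS}$ is unbiased for $\tau$, and*

$$\operatorname{Var}(\hat\tau_{\rm DS})\le C_q\frac{\Delta\Lambda^h}{n},\qquad \mathbb P(|T|>qn)\le C_q\frac{\Delta\Lambda^h}{n}.$$

*Remark 5.2.* To respect the reach with certainty, stop and return $0$ if the next step would exceed it. This can introduce bias. Since $|\tau|\le2$, the resulting mean squared error is at most $\operatorname{Var}(\hat\tau_{\rm DS})+4\mathbb P(|T|>qn)$. If $\Delta\Lambda^h>n$, simply return $0$. This proves the upper bound in Theorem 4.2.

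### 5.3 TIES THAT DEPEND ON THIRD PARTIES

We now replace A4 by two conditions that it implies.

> **Locality (A5).** If $i\in T$, $j\notin T$ and $j\notin\mathcal N_i(T)\cup\mathcal N_i(T\cup\{j\})$, then $\mathcal N_i(T\cup\{j\})=\mathcal N_i(T)$.

> **Monotone Ties (A6).** For each $i\neq j$, the function $A_{ij}$ is either nondecreasing or nonincreasing on the sets containing $i$. The direction is unknown and may vary between pairs.

These conditions allow a treated friend to introduce $i$ to a stranger. They allow a group that forms only when all its members are treated, and an old tie that dissolves once enough new ones have formed. We do not need to know which treatments determine which ties.

Let $m=\lfloor\alpha n/(\Delta+1)\rfloor$. Treat a uniformly random set $I$ of $m$ units and survey them. Put $B=I\cup\bigcup_{i\in I}\mathcal N_i(I)$, and label the units outside $B$ as in Section 5.1. Measure outcomes under $S=B\cup E$, then survey under $T=S\cup L$. Define

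$$\hat\tau_{\rm LM}=\frac1m\sum_{i\in I}Y_i(S)\prod_{j\in\mathcal N_i(T)\setminus B}w_j\ -\ \mu_0.\tag{3}$$

**Theorem 5.3.** *Assume A1–A3, A5 and A6. If $m\ge1$, then $\hat\tau_{\rm LM}$ is unbiased for $\tau$, and both its variance and $\mathbb P(|T|>qn)$ are at most $C_q(h+1)\Delta\Lambda^h/n$. The minimax risk over this class, among procedures with reach $q$, lies between*

$$c(1-q)\min\{1,\Delta\Lambda^h/n\}\quad\text{and}\quad C_q\min\{1,(h+1)\Delta\Lambda^h/n\}.$$

## 6 OPTIMALITY

The number $4/q-3$ arose from optimizing one unbiased weight in a design with one outcome measurement after baseline. In related problems, such as population recovery, accepting some bias can greatly reduce the variance of alternating weights. Here neither bias nor further measurement improves the rate.

**Theorem 6.1.** *Every procedure with reach $q$ has worst-case mean squared error at least $c(1-q)\min\{1,\Delta\Lambda^h/n\}$ under A1–A4. This remains true if each edge depends only on the treatment of its source, and each outcome depends only on the unit's own treatment and its number of treated neighbours.*

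The proof uses groups of $\Delta$ units that share randomly placed hidden neighbours. A group's outcome changes sign whenever one of these neighbours is treated. An entire adaptive experiment then reveals only the group's baseline sign and the number of its hidden neighbours that were reached. We plant a signal in a small fraction of the groups. Their hidden degrees are distributed so that the likelihood perturbation is proportional to the alternating weight of Section 5.1. This is why the two bounds match.

The same exponential growth holds for more restricted populations.

**Proposition 6.2.** *(a) If outcomes are also required to be nondecreasing in $T$, the bound of Theorem 6.1 holds after division by $(h+1)^2$. (b) If $h\le\Delta/2$, the lower bound of Theorem 4.2 holds for undirected networks. In both cases the absolute constant may change.*

## 7 CONCLUSION

For bounded outcomes and dyadic tie formation, we determined the minimax rate for the GATE in experiments of limited reach. Ties that a treated unit already has cost a linear factor, even if further treatment would destroy them. Each tie per unit that appears only when the neighbour is treated costs a factor $4/q-3$. The optimal design continues the rollout after outcomes are measured and then surveys the network once more.

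The results are worst-case and theoretical, and low-order outcome models can permit faster rates. Our estimators need baseline outcomes and stability of ties and outcomes across phases. The constants in the two bounds do not match as $q\to0$ or $q\to1$. Allowing drift, and closing the factor $h+1$ in Theorem 5.3, remain open.

# A PROOFS

## A.1 THE DYADIC UPPER BOUND

**Lemma A.1.** *We have $\lambda^h\le e^4\Lambda^h$ and $(h+1)\rho^h\le(h+1)(\rho a^2)^h\le C_q\Lambda^h$.*

*Proof.* Since $\bar q\ge q/2$ and $\Lambda\ge1/q$,

$$\lambda-\Lambda=\frac{2}{(h+1)\bar q}\le\frac{4\Lambda}{h+1}.$$

This gives the first claim. Next, $a\ge1$ and

$$2-p-a^2=(1-p)(1-\sqrt p)^2>0.$$

As $\bar q$ ranges over $[q/2,q]$, $p$ stays in a compact subset of $(0,1)$. Hence $\rho a^2/\lambda=a^2/(2-p)\le\kappa_q$ for some $\kappa_q<1$. Finally, $\sup_h(h+1)\kappa_q^h<\infty$. □

**Proof of Theorem 5.1.**

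*Step 1: representation.* By A4, whenever $i\in P\subseteq T'$,

$$\mathcal N_i(T')\setminus\mathcal N_i(P)=(\mathcal H_i\cap T')\setminus P.\tag{4}$$

In particular, $s_i=|\mathcal H_i\cap E|$. Use this formula to define $s_i$ and $\pi_i$ for every $i$. Write $J_i=\mathbb I[i\in P,\ U_i\le\pi_i]$ for the selection indicator, where the $U_i$ are independent uniform variables. Put

$$W_i=\mathcal H_i\setminus(P\cup E),\qquad Q_i=\rho^{2s_i+|W_i|},\qquad F_i=\rho^{s_i}\,\mathbb I[W_i=\emptyset].$$

Units in $\mathcal H_i\setminus T$ have weight $1$. By (4), $\hat\tau_{\rm DS}+\mu_0=n^{-1}\sum_iX_i$, where

$$X_i=\frac{J_i}{\alpha\pi_i}\,Y_i(S)\,\rho^{s_i}\prod_{j\in W_i}w_j.$$

Given $P$, the labels on $\mathcal H_i\setminus P$ are independent, and there are at most $h$ of them. Multiplying the one-unit expectations, each of which is at least $1$, gives

$$\begin{gathered}
\mathbb E[Q_i\mid P]\le\lambda^h,\qquad \mathbb E[Q_i\rho^{-s_i/2}\mid P]\le(\rho a)^h,\qquad \mathbb E[\rho^{s_i/2}\mid P]\le a^h,\\
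\mathbb E[F_i\mid P]=1,\qquad \mathbb E[F_i^2\mid P]\le\rho^h.
\end{gathered}\tag{5}$$

In order, these one-unit expectations are $p\rho^2+(1-p)\rho$, $\ p\rho^{3/2}+(1-p)\rho$, $\ p\sqrt\rho+1-p$, $\ p\rho$ and $p\rho^2$.

*Step 2: unbiasedness.* Let $\mathcal F$ be generated by $P$, $E$ and all the $U_i$. Both $J$ and $S$ are $\mathcal F$-measurable. By (1), given $\mathcal F$, the weights of units outside $P\cup E$ are independent, with mean $0$ and second moment $\rho$. Thus $\mathbb E[X_i\mid\mathcal F]=0$ unless $W_i=\emptyset$.

Suppose $J_i=1$ and $W_i=\emptyset$. Then $S$ contains $i$ and $\mathcal H_i$. It also contains every $j$ with $A_{ij}(1,0)=1$, since such a $j$ lies in $P\cup\mathcal N_i(P)$. Every $j\notin S$ therefore has $A_{ij}(1,0)=A_{ij}(1,1)=0$. It follows that $\mathcal N_i(S)=\mathcal N_i([n])\subseteq S$, and A1 gives $Y_i(S)=Y_i([n])$. Hence

$$\mathbb E[X_i\mid\mathcal F]=Y_i([n])D_i,\qquad D_i=\frac{J_iF_i}{\alpha\pi_i}.$$

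By (5), $\mathbb ED_i=\alpha^{-1}\mathbb E\big[\mathbb I[i\in P]F_i\big]=1$. This proves unbiasedness.

*Step 3: diagonal terms.* Use $|Y_i|\le1$, the bound $1/\pi_i\le1+\Delta a^h\rho^{-s_i/2}$, and (5):

$$\mathbb EX_i^2\le\frac1{\alpha^2}\,\mathbb E\Big[\mathbb I[i\in P]\frac{Q_i}{\pi_i}\Big]\le\frac{\lambda^h+\Delta(\rho a^2)^h}{\alpha}.\tag{6}$$

*Step 4: conditional covariances.* Let $i\ne k$. Products of independent centred variables over different index sets are uncorrelated. So $\operatorname{Cov}(X_i,X_k\mid\mathcal F)=0$ unless $W_i=W_k\ne\emptyset$. In that case its absolute value is at most

$$\frac{J_iJ_k}{\alpha^2\pi_i\pi_k}\,\rho^{s_i+s_k+|W_i|}\le\frac{J_iJ_k}{\alpha^2\pi_i\pi_k}\cdot\frac{Q_i+Q_k}2.$$

Average over $U_i,U_k$ and use symmetry in $i$ and $k$:

$$\sum_{i\ne k}\mathbb E\operatorname{Cov}(X_i,X_k\mid\mathcal F)\le\sum_i\sum_{k\ne i}\frac1{\alpha^2}\,\mathbb E\Big[\mathbb I[i,k\in P]\;Q_i\;\mathbb I[\emptyset\ne W_i\subseteq\mathcal H_k]\Big].$$

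Fix $i$. By (5), each of the at most $h$ terms with $k\in\mathcal H_i$ is at most $\lambda^h$.

For $k\notin\mathcal H_i$, the event $\{i,k\in P\}$ has probability $\alpha^2$ and is independent of $(Q_i,W_i)$. By the out-degree bound, a nonempty $W_i$ is contained in $\mathcal H_k$ for at most $\Delta$ values of $k$. These terms therefore sum to at most $\Delta\,\mathbb EQ_i$. Altogether,

$$\sum_{i\ne k}\mathbb E\operatorname{Cov}(X_i,X_k\mid\mathcal F)\le n(h+\Delta)\lambda^h.\tag{7}$$

*Step 5: covariances of conditional means.* Both $D_i$ and $J_i$ depend only on $U_i$ and on the labels, including pilot status, of the units in $\mathcal H_i\cup\{i\}$. This set meets $\mathcal H_k\cup\{k\}$ for at most $(h+1)(\Delta+1)$ values of $k$. For $k\ne i$, conditional Cauchy–Schwarz and (5) give

$$0\le\mathbb E[D_iD_k]=\alpha^{-2}\,\mathbb E\big[\mathbb I[i,k\in P]F_iF_k\big]\le\rho^h.$$

Since $\mathbb ED_i=\mathbb ED_k=1$, we have $|\operatorname{Cov}(D_i,D_k)|\le\rho^h$. Combining this with (6) and (7) through the law of total covariance yields

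$$n\operatorname{Var}(\hat\tau_{\rm DS})\le\frac{\lambda^h+\Delta(\rho a^2)^h}{\alpha}+(h+\Delta)\lambda^h+(h+1)(\Delta+1)\rho^h.$$

We have $1/\alpha=8(h+1)/q$ and $h+1\le2\Delta$. Lemma A.1 now bounds the right side by $C_q\Delta\Lambda^h$.

*Step 6: reach.* We have $|T|\le|P\cup E\cup L|+\Delta|J|$. The first term has mean at most $(\alpha+\bar q)n$ and variance at most $n$.

By (5), $\mathbb EJ_i\le\alpha/\Delta$, so the second term has mean at most $\alpha n$. Also $\pi_i\le\rho^{h/2}/\Delta$, which gives $\mathbb E[J_iJ_k]\le\alpha^2\rho^h/\Delta^2$ for $i\ne k$. The overlap count in Step 5 then gives

$$\operatorname{Var}(\Delta|J|)\le n\alpha\Delta+n\alpha^2(h+1)(\Delta+1)\rho^h.$$

The two means sum to at most $(q-2\alpha)n$. If $|T|>qn$, one of the terms exceeds its mean by $\alpha n$. By Chebyshev's inequality,

$$\mathbb P(|T|>qn)\le\frac1n\Big(\frac1{\alpha^2}+\frac\Delta\alpha+(h+1)(\Delta+1)\rho^h\Big)\le C_q\frac{\Delta\Lambda^h}n.$$

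The last step uses Lemma A.1 and $(h+1)^2\le C_q\Lambda^h$, which holds because $\Lambda>1$. □

## A.2 THIRD-PARTY DEPENDENCE

**Lemma A.2.** *Assume A1, A5 and A6. Fix $I$ and $B$ as in Section 5.3, a unit $i\in I$, and any $T\supseteq B$. Let $C(T)=(\mathcal N_i(T)\cap T)\setminus B$. Then $C(T)\subseteq\mathcal H_i$. For $B\subseteq S\subseteq T$, both $\mathcal N_i(S)$ and $Y_i(S)$ depend on $S$ only through $S\cap C(T)$.*

*Proof.* Suppose $j\notin B$ and $j\in\mathcal N_i(S)$ for some $B\subseteq S\subseteq T$. Since $j\notin\mathcal N_i(I)$ and $I\subseteq S$, A6 forces $A_{ij}$ to be nondecreasing. Hence $j$ belongs to $\mathcal N_i(T)$ and $\mathcal N_i([n])$, but not to $\mathcal N_i(\{i\})$. This proves $C(T)\subseteq\mathcal H_i$.

It also shows that a unit in $T\setminus(B\cup C(T))$ is not a neighbour of $i$ under any assignment between $B$ and $T$. Switching that unit's treatment within this range leaves $\mathcal N_i$ unchanged by A5, and then leaves $Y_i$ unchanged by A1. □

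**Proof of Theorem 5.3.** Condition on $I$, and let $X_i$ be the $i$th summand in (3). Never-treated units have weight $1$, so $X_i=Y_i(S)\prod_{j\in C(T)}w_j$.

Condition further on $T$. By Lemma A.2, $X_i$ depends only on the labels in $C(T)$. The remaining weights on $\mathcal H_i\setminus B$ are conditionally independent of these labels and of each other. By (1), each has conditional mean $1$. Therefore

$$\mathbb E[X_i\mid I]=\mathbb E\Big[Y_i(S)\prod_{j\in\mathcal H_i\setminus B}w_j\ \Big|\ I\Big].$$

Given $I$ and $S$, this product of weights has mean $\rho^{|\mathcal H_i\setminus B|}\,\mathbb I[\mathcal H_i\subseteq S]$. On the event $\mathcal H_i\subseteq S$, Lemma A.2 with $T=[n]$ gives $Y_i(S)=Y_i([n])$. Given $I$, this event has probability $p^{|\mathcal H_i\setminus B|}$. Thus $\mathbb E[X_i\mid I]=Y_i([n])$, and averaging over $I$ proves unbiasedness.

Lemma A.2 with $T=[n]$ also shows that, given $I$, the variable $X_i$ depends only on the labels in $\mathcal H_i\setminus B$. Since $|w_j|\ge1$, we have $\mathbb E[X_i^2\mid I]\le\lambda^h$.

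At most $nh\Delta$ ordered pairs $i\ne k$ have $\mathcal H_i\cap\mathcal H_k\ne\emptyset$. Each pair lies in $I$ with probability at most $(m/n)^2$. The sample mean of the values $Y_i([n])$ has variance at most $1/m$. Hence

$$\operatorname{Var}(\hat\tau_{\rm LM})\le\frac1m+\lambda^h\Big(\frac1m+\frac{h\Delta}n\Big).$$

If $m\ge1$, then $m\ge\alpha n/(4\Delta)$, and Lemma A.1 gives the stated variance bound. Since $|B|\le\alpha n$, Chebyshev's inequality applied given $I$ yields

$$\mathbb P(|T|>qn)\le\frac1{\alpha^2n}\le C_q\frac{(h+1)\Delta}n.$$

The minimax upper bound follows as in Remark 5.2. If $m=0$, then $(h+1)\Delta/n\ge q/16$, and returning $0$ suffices. The lower bound follows from Theorem 6.1, because A4 implies A5 and A6. □

## A.3 LOWER BOUNDS

We use the fact that worst-case risk is at least the average risk under any prior.

**Lemma A.3.** *Every procedure with reach $q$ has worst-case risk at least $(1-q)\Delta/(2n)$, even on a known static network.*

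*Proof.* Partition the units into $\lceil n/(\Delta+1)\rceil$ cliques whose sizes differ by at most one. Their sizes lie between $\Delta/2$ and $\Delta+1$. For $i$ in clique $\Gamma$, set $Y_i(T)=\xi_\Gamma\,\mathbb I[\Gamma\subseteq T]$, where the $\xi_\Gamma$ are independent uniform signs.

The cliques that are never fully treated contain at least $(1-q)n$ units. Their signs do not enter the likelihood of the observations, so they remain independent and uniform given the observations. The posterior variance of $\tau$ is the sum of $|\Gamma|^2/n^2$ over these cliques. This is at least $(1-q)\Delta/(2n)$. □

**A family of populations.** Fix $G$ disjoint groups $\Gamma_1,\dots,\Gamma_G$, each of size $d\le\Delta$. Fix an integer $\ell\le h$ with $G\ell\le n/64$, and a function $f$ with $|f|\le1$.

Give group $g$ a degree $k_g\in\{0,\dots,\ell\}$ and a sign $\xi_g$. Independently of these, draw a uniformly random injection $\phi:[G]\times[\ell]\to[n]$, and let $K_g=\{\phi(g,1),\dots,\phi(g,k_g)\}$. For $i\in\Gamma_g$, set

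$$\mathcal N_i(T)=(K_g\cap T)\setminus\{i\},\qquad Y_i(T)=\xi_g\,f(|K_g\cap T|).\tag{8}$$

All other units have no neighbours and have outcome zero. The sets $K_g$ are disjoint, so out-degrees are at most $d$. Also $|K_g\cap T|=|\mathcal N_i(T)|+z_i\,\mathbb I[i\in K_g]$. Thus A1–A4 hold, as do the two restrictions in Theorem 6.1.

The *tag* of a unit is $g$ if it belongs to $K_g$, and blank if it belongs to none of these sets.

**Lemma A.4.** *In this family, let $M=\lfloor qn\rfloor$ and $r_g=|K_g\cap[M]|$. For any procedure with reach $q$, there is a randomized function of $(\xi,r)$ that has the same conditional law as $\hat\tau$, given $(k,\xi)$.*

*Proof.* Reveal all signs at the start. Reveal each unit's tag when it is first treated, taking simultaneously treated units one at a time. By (8), this determines every observation. At the end, reveal further tags until exactly $M$ have been seen.

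Given $(k,\xi)$, the tags form a uniformly random arrangement of a fixed multiset. Whichever unit is inspected next, its tag is a uniform draw from those remaining. So, for every value of the procedure's random seed, the sequence of revealed tags has the law of the tags of units $1,\dots,M$. The output is a function of this sequence, the signs and the seed. Given its counts, the sequence is uniformly ordered, whatever the value of $k$. It can therefore be simulated from $r$. □

We also use the following consequence of Diaconis and Freedman [1980, Theorem 4]. For an urn containing $n$ balls of two colours, the colour sequences from $N$ draws with and without replacement are within total variation distance $4N/n$.

Apply this to the $G\ell$ indicators $\mathbb I[\phi(g,j)\in T]$, for a fixed set $T$. Given $(k,\xi)$, we obtain

$$\mathrm{TV}\Big(\operatorname{Law}\big((|K_g\cap T|)_{g\le G}\big),\ \bigotimes_g\operatorname{Bin}(k_g,|T|/n)\Big)\le\frac{4G\ell}n\le\frac1{16}.\tag{9}$$

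**Proof of Theorem 6.1.** Let $G=\lfloor n/(64\Delta)\rfloor$. If $\min\{G,\Lambda^h\}<4096$, then $\min\{1,\Delta\Lambda^h/n\}\le2^{18}\Delta/n$, and Lemma A.3 suffices. Assume from now on that $\min\{G,\Lambda^h\}\ge4096$.

*Step 1: two priors.* Use (8) with $d=\Delta$, $\ell=h$ and $f(s)=(-1)^s$. Put

$$\rho_0=\frac2q-1,\qquad \gamma=\frac{\rho_0}\Lambda\in(0,1),\qquad \epsilon=\frac18\min\Big\{1,\sqrt{\Lambda^h/G}\Big\}.$$

Note that $\Lambda=1-q+q\rho_0^2$. For $\sigma\in\{-1,+1\}$, draw the groups independently as follows.

- With probability $1-\epsilon$, set $k_g=h$ and let $\xi_g$ be a uniform sign.
- With probability $\epsilon$, draw $k_g\sim\operatorname{Bin}(h,\gamma)$ and set $\xi_g=\sigma(-1)^{k_g}$.

Then $\mu_1=(\Delta/n)\sum_g\xi_g(-1)^{k_g}$. The summands are independent signs with mean $\sigma\epsilon$, and $G\Delta/n\ge1/128$. By Chebyshev's inequality,

$$\mathbb P_\sigma\big(\sigma\mu_1<\epsilon/256\big)\le\frac4{G\epsilon^2}=\frac{256}{\min\{G,\Lambda^h\}}\le\frac1{16}.\tag{10}$$

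*Step 2: the binomial experiment.* Suppose first that we observe the pairs $(\xi_g,r_g)$, where the $r_g\sim\operatorname{Bin}(k_g,q)$ are conditionally independent. Let $b_k$ be the mass function of $\operatorname{Bin}(k,q)$. For $k\sim\operatorname{Bin}(h,\gamma)$, define

$$u(r)=\mathbb E\,b_k(r),\qquad v(r)=\mathbb E\big[(-1)^kb_k(r)\big].$$

The law of one pair is

$$\nu_\sigma(\xi,r)=\tfrac12\big[(1-\epsilon)b_h(r)+\epsilon u(r)+\epsilon\sigma\xi v(r)\big].$$

Using $2-q=q\rho_0$, we compute

$$\sum_rv(r)x^r=\big(1-\gamma-\gamma(1-q+qx)\big)^h=\Big(\frac{1-q-q\rho_0x}{\Lambda}\Big)^h.$$

Hence $v(r)=\Lambda^{-h}(-\rho_0)^r\,b_h(r)$, and

$$\sum_r\frac{v(r)^2}{b_h(r)}=\Lambda^{-2h}(1-q+q\rho_0^2)^h=\Lambda^{-h}.$$

Let $\nu_0=(\nu_++\nu_-)/2$. Then

$$\chi^2(\nu_\sigma\|\nu_0)\le\frac{\epsilon^2\Lambda^{-h}}{1-\epsilon}\le\frac1{32G}.$$

It follows that $\chi^2(\nu_\sigma^{\otimes G}\|\nu_0^{\otimes G})\le e^{1/32}-1<1/16$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(\nu_+^{\otimes G},\nu_-^{\otimes G})\le1/4$.

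*Step 3: the actual experiment.* Binomial counts with parameter $M/n\le q$ can be obtained by thinning counts with parameter $q$. Thinning cannot increase total variation. By (9), the two laws of the pair $(\xi,r)$ in Lemma A.4 are therefore within $1/4+2/16=3/8$.

The baseline mean $\mu_0$ is a function of $\xi$. By Lemma A.4, we may treat $\hat\mu=\hat\tau+\mu_0$ as a randomized function of $(\xi,r)$. Thus

$$\mathbb P_+(\hat\mu\le0)+\mathbb P_-(\hat\mu\ge0)\ge5/8.$$

For some $\sigma$, we have $\mathbb P_\sigma(\sigma\hat\mu\le0)\ge5/16$. Together with (10), this shows that $|\hat\tau-\tau|=|\hat\mu-\mu_1|\ge\epsilon/256$ with probability at least $1/4$. Finally, $\epsilon^2\ge\frac1{64}\min\{1,\Delta\Lambda^h/n\}$. □

**Proof of Proposition 6.2.** (a) In Lemma A.3, replace $\xi_\Gamma$ by $(1+\xi_\Gamma)/2$. The outcomes become nondecreasing, and the bound falls by a factor of $4$.

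In the main construction, define for $i\in\Gamma_g$

$$Y_i^\pm(T)=\frac{2|K_g\cap T|\pm Y_i(T)}{2h+1},$$

and leave all other outcomes at zero. Both families are bounded by $1$ and nondecreasing. Their effects satisfy $\tau=(2h+1)(\tau^+-\tau^-)/2$.

Suppose a procedure has risk at most $R$ on nondecreasing outcomes. The proof of Lemma A.4 applies to both families, since their observations are determined by signs and tags. It yields estimators of $\tau^+$ and $\tau^-$ from the same pair $(\xi,r)$, each with risk at most $R$ given $(k,\xi)$. Combining them estimates $\tau$ from $(\xi,r)$ with risk at most $(2h+1)^2R$. Step 3 above bounds the risk of every such estimator from below.

(b) Use the constructions with $\lceil\Delta/2\rceil$ in place of $\Delta$. Replace $A_{ij}$ by $\max\{A_{ij},A_{ji}\}$ and keep the outcomes unchanged. Cliques are unaffected.

In (8), degrees become at most $\lceil\Delta/2\rceil+h\le\Delta$, and formation remains dyadic. An added edge into $i$ is present whenever $i$ is treated, so it is not hidden. A1 still holds because $K_g\cap T\subseteq\{i\}\cup\mathcal N_i(T)$ for $i\in\Gamma_g$. The new observations are functions of the old ones, so the lower bound carries over. □

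**Proof of Proposition 4.1.** Use (8) with $d=1$, $\ell=2$, $G=\lfloor n/128\rfloor$ and $f(s)=\mathbb I[s=1]$. Let $\delta=(1-q)/2$ and $\sigma\in\{-1,+1\}$. Draw one variable $\theta$ uniformly from $[-1,1]$. Given $\theta$, draw the groups independently, with $k_g$ uniform on $\{1,2\}$ and

$$\mathbb E[\xi_g\mid k_g=1,\theta]=\sigma\delta,\qquad \mathbb E[\xi_g\mid k_g=2,\theta]=\theta.$$

At baseline the network is empty and all outcomes are zero. The assignment $T$ is therefore independent of the population. Condition on it, and put $t=|T|/n\le q$.

Let $r_g=|K_g\cap T|$ and $y_g=\xi_g\,\mathbb I[r_g=1]$. Given $(r,y)$, the tags within $T$ are uniformly arranged. Hence the data can be simulated from $(r,y)$.

Replace the counts by independent binomials, at a total variation cost of $1/16$ under each prior by (9). Given $\theta$, the pairs $(r_g,y_g)$ are then independent and identically distributed. The law of $r_g$ does not involve $(\sigma,\theta)$, and

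$$\mathbb E[y_g\mid\theta]=\tfrac t2\,\psi,\qquad \psi=\sigma\delta+2(1-t)\theta.$$

Since $y_g$ is a sign when $r_g=1$ and zero otherwise, the law of the data depends on $(\sigma,\theta)$ only through $\psi$. The two laws of $\psi$ are uniform on intervals of length $4(1-t)$, shifted by $2\delta$. Their total variation distance is at most $1/4$. The two laws of the actual data are thus within $3/8$.

Finally, $\tau=n^{-1}\sum_g\xi_g\,\mathbb I[k_g=1]$ has mean $\sigma G\delta/(2n)$ and variance at most $G/n^2$. Once $G\delta^2\ge256$, Chebyshev's inequality gives $\sigma\tau\ge G\delta/(4n)\ge\delta/1024$ with probability at least $15/16$. As in Step 3 of the proof of Theorem 6.1, for some $\sigma$ the error is at least $\delta/1024$ with probability at least $1/4$. □
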